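\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\tar}{\mathrm{tar}}

\title{\LARGE \bf Near-Optimal Noise Robustness via Chain-Structured\\ Threshold Linear Networks with Affine Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memory that holds two patterns at distance $\Delta$ cannot correct all noise of norm $\Delta/2$. He and Li recently built a memory from an encoder, an LQR controller, a chain-structured threshold-linear network, and a decoder. In this work, we show that their architecture can come arbitrarily close to this limit. We assume invertible connectivity and a rectangular control pulse, and we give the encoder a bias. We then construct LQR weights and an online outer-product rule with which $n$ neurons store any $n-1$ patterns from the unit ball and return the nearest one, up to any prescribed margin. Retrieval relies on the tracking error of the controller. For equidistant patterns, no latent dynamics behind an affine encoder can do the same with more than $n+1$ patterns. We also show that the existing approach can miss the limit by an unbounded factor. This holds for encoders that send patterns exactly to attractors, under ideal tracking, and for the linear programming certificate, with any affine encoder.
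\end{abstract}

\section{Introduction}

The task of an auto-associative memory is to return a stored pattern when shown a corrupted copy of it~\cite{hopfield}. If two patterns lie at distance $\Delta$, their midpoint is a corrupted copy of both, so the correctable noise is below $\Delta/2$. The Hamming net~\cite{lippmann} approaches this limit by feeding matched filters to a winner-take-all circuit, and modern Hopfield networks~\cite{ramsauer} apply a softmax to such filters. Both treat all memories symmetrically. He and Li~\cite{heli} instead place memories one after another on a chain-structured threshold-linear network (CSTLN), where consecutive memories share a neuron. They certify noise bounds with a semidefinite program (SDP) and a linear program (LP), and in a seven-neuron example they observe failures at about twice the LP bound. However, it has remained open how much noise the architecture tolerates when its encoder and controller are chosen as well as possible.

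We answer this question when the connectivity matrix is invertible, the control pulse is rectangular, and the encoder may have a bias. We keep the network (section~\ref{sec:tln}), the LQR rule, and the linear decoder of~\cite{heli}. We replace the encoder rule and specify the LQR weights, which~\cite{heli} leaves free (section~\ref{sec:design}). For any $\mu\in(0,1/10]$, the resulting system stores up to $n-1$ arbitrary patterns from the unit ball as they arrive. At the $m$-th pattern, it corrects all noise of norm at most
\begin{equation}\label{eq:radius}
\frac{\Delta_m}{2}-\frac{5\mu}{\Delta_m},
\end{equation}
where $\Delta_m$ is the distance to the nearest other pattern (Theorem~\ref{thm:main}). The patterns need not be linearly independent. To our knowledge, this is the first guarantee for CSTLN memories that depends only on the distances between patterns.

The difficulty is to use every attractor. The odd neurons of the chain can hold a fair competition, but each interior one belongs to two memories. It must therefore enter with the larger of two scores, which an affine encoder cannot compute. We obtain this maximum from the controller. The LQR gain in~\cite{heli} is recomputed from the set of neurons that are active at the target. For suitable weights, this dependence puts a rectified copy of the input into the tracking error. We analyze this error and the regions of attraction (ROAs) that it reaches in section~\ref{sec:roa}.

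We then prove limits (section~\ref{sec:limits}). For equidistant patterns, an affine encoder into $\mathbb R^n$ permits noise bounds arbitrarily close to $\Delta/2$ for at most $n+1$ patterns, whatever the latent dynamics. The chain is thus within two patterns of the optimum. We also give patterns on which the encoding principle of~\cite{heli} (under ideal tracking) and its LP certificate lose unbounded factors.

\textbf{Notation:} Let $\one$ be the all-ones vector, $J:=\one\one^\top$, and $\ee_i$ the $i$-th coordinate vector. We write $\mathbf I[\cdot]$ for the indicator function and $[y]_+:=\max\{y,0\}$, applied entrywise. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. A term $O(B)$ has norm at most $CB$, where $C$ depends only on the network parameters $\epsilon,\delta,c$. Relations that involve the time derivative of a rectified quantity hold for almost every time.

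\section{Threshold Linear Networks}\label{sec:tln}

In this section, we recall the latent dynamics and their basic properties. Throughout, $n\ge4$.

\begin{definition}[\cite{heli}]
Fix $\epsilon\in(0,1)$, $\delta>0$, and $c>0$. The \textit{CSTLN} is
\begin{equation}\label{eq:tln}
\dot x=-x+[y]_+,\qquad y:=Wx+\theta,\qquad \theta:=c\one,
\end{equation}
where $x\in\mathbb R^n$, $W_{ii}=0$, $W_{ij}=-1+\epsilon$ for $|i-j|=1$, and $W_{ij}=-1-\delta$ for $|i-j|>1$.
\end{definition}

Let $\gamma:=1+\delta$ and $a:=c/(2-\epsilon)$. The attractors of~\eqref{eq:tln} are exactly the points
\[
x^{*,m}:=a(\ee_m+\ee_{m+1}),\qquad m=1,\dots,n-1;
\]
see~\cite[Thm.~1.3]{curto} and~\cite[Lem.~1]{heli}. Along any trajectory,
\begin{equation}\label{eq:y}
\dot y=-y+\theta+W[y]_+ .
\end{equation}

\begin{proposition}
For each $n$, the matrix $W$ is invertible for all but finitely many values of $\rho:=(\epsilon+\delta)/\gamma$. It is invertible whenever $\rho$ is a reduced fraction whose numerator does not divide $n-1$.
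\end{proposition}
\begin{proof}
We have $W=\gamma(I-J+\rho G)$, where $G$ is the adjacency matrix of the chain. So $\det(W/\gamma)$ is an integer polynomial in $\rho$ with constant term $1-n\ne0$. The second claim is the rational root test.
\end{proof}

This covers the simulations of~\cite{heli}, where $n=7$ and $\rho=29/30$. The next lemma is the usual energy argument for symmetric networks~\cite{hahnloser}. We include it because our states can have negative entries.

\begin{lemma}\label{lem:limit}
Every solution of~\eqref{eq:y} is bounded for $t\ge0$, and its limit points are equilibria of~\eqref{eq:y}.
\end{lemma}
\begin{proof}
Since $W$ has no positive entries, $\dot y_i\le c-y_i$. Hence $[y]_+$ is bounded, and by~\eqref{eq:y} so is $y$. The function $V:=\frac12[y]_+^\top(I-W)[y]_+-\theta^\top[y]_+$ satisfies $\dot V=-\|\frac{d}{dt}[y]_+\|^2$. Therefore, $V$ is constant on the limit set, and $[y]_+$ is constant along each complete orbit in that set. Such an orbit solves $\dot y=-y+\text{const}$ and is bounded on $\mathbb R$, so it is constant.
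\end{proof}

\section{Controller and Learning Rules}\label{sec:design}

We now describe the components around the network. The stored patterns $P_1,\dots,P_M\in\mathbb R^d$ are distinct, and $P_m$ is assigned to $x^{*,m}$. Let $\Delta_m:=\min_{j\ne m}\|P_j-P_m\|$ and $\Delta:=\min_m\Delta_m$.

\subsection{Controller for inference}

An input $P$ is encoded as the target $x^{\tar}=W_E^\top P+b$, and the output is $\hat P=W_D^\top x$. Let $y^{\tar}:=Wx^{\tar}+\theta$. Following~\cite{heli}, the latent state obeys
\begin{equation}\label{eq:closed}
\dot x=-x+[Wx+\theta]_+-\mathbf I[t\le H]\,K(x-x^{\tar}),
\end{equation}
where $K$ is the LQR gain of the linearization at the target. That is, for weights $Q,R\succ0$, we have $K=R^{-1}S$, where $S$ is the unique positive definite solution~\cite{anderson} of
\begin{subequations}\label{eq:lqr}
\begin{gather}
A^\top S+SA-SR^{-1}S+Q=0,\\
A:=-I+DW,\qquad D:=\operatorname{diag}\big(\mathbf I[y_i^{\tar}>0]\big).
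\end{gather}
\end{subequations}
This is the inference step of~\cite[Alg.~1]{heli}, with the standard LQR solver that is allowed there. We assume that every input triggers the controller, and we replace the smooth pulse of~\cite{heli} by a rectangular one, whose height is absorbed into $R$. The certificates in~\cite{heli} use \textit{ideal tracking} instead, which means that~\eqref{eq:tln} is started exactly at $x^{\tar}$.

\begin{definition}
A system \textit{corrects radius $r$ at $P_m$} if, for every input $P_m+\eta$ with $\|\eta\|\le r$ and every initial state with $\|x(0)\|_\infty\le c$, the output converges to $P_m$.
\end{definition}

Since $a<c$, these initial states include a neighborhood of every attractor.

\subsection{LQR weights}\label{sec:weights}

Assume that $W$ is invertible. We call the odd neurons \textit{hubs} and the even neurons \textit{relays}. Subscripts $o$ and $e$ denote the corresponding blocks, with hubs listed first. No two hubs are adjacent, so $W_{oo}=\gamma(I-J)$. Fix a margin $\mu\in(0,1/10]$ and set
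\begin{equation}\label{eq:scales}
N:=n/\mu,\qquad \kappa:=C_0N^6,\qquad \Lambda:=\kappa^{2+2/\delta},
\end{equation}
where $C_0\ge1$ is a large constant that depends only on $\epsilon,\delta,c$. Constants in $O(\cdot)$ will not depend on $C_0$.

Define a linear map $\Gamma$ from relay vectors to hub vectors by $(\Gamma v)_k:=v_{k+1}-v_{k-1}$ for hubs $1<k<n$, by $(\Gamma v)_n:=0$ if $n$ is odd, and by
\[
(\Gamma v)_1:=-N^{-2}\textstyle\sum_{k>1}(\Gamma v)_k .
\]
Let $\Omega:=\operatorname{diag}(N,1,\dots,1)$ act on hub vectors. Then
\begin{equation}\label{eq:gamma}
\|\Gamma\|\le3,\qquad \Gamma\one=0,\qquad J\Omega^2\Gamma=0 .
\end{equation}
The LQR weights are
\begin{subequations}\label{eq:QR}
\begin{gather}
R:=(ZW)^\top ZW,\qquad Q:=(ZW)^\top K_0^2\,ZW,\\
Z:=\begin{bmatrix}\Omega&\frac{\kappa}{\Lambda}\Omega\Gamma\\0&I\end{bmatrix},\qquad
K_0:=\begin{bmatrix}\kappa I&0\\0&\Lambda^2I\end{bmatrix}.
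\end{gather}
\end{subequations}
They do not depend on the patterns. The next lemma, an explicit form of a cheap-control expansion~\cite{omalley}, shows how a large LQR gain depends on the plant.

\begin{lemma}\label{lem:riccati}
Let $\|\tilde A\|_F\le\alpha$, and let $K_0=\operatorname{diag}(k_i)$ with every $k_i\ge\kappa\ge8\alpha>0$. The positive definite solution of
\begin{equation}\label{eq:ric}
\tilde A^\top\tilde S+\tilde S\tilde A-\tilde S^2+K_0^2=0
\end{equation}
is $\tilde S=K_0+X$, where $\|X\|_F\le3\alpha$ and
\[
\|X-X^0\|_F\le\frac{8\alpha^2}{\kappa},\qquad
X^0_{ij}:=\frac{k_i\tilde A_{ij}+k_j\tilde A_{ji}}{k_i+k_j}.
\]
\end{lemma}
\begin{proof}
Equation~\eqref{eq:ric} is equivalent to
\[
X_{ij}=X^0_{ij}+\frac{(\tilde A^\top X+X\tilde A-X^2)_{ij}}{k_i+k_j}.
\]
We have $\|X^0\|_F\le2\alpha$. For symmetric $X$ with $\|X\|_F\le3\alpha$, the last term is symmetric and has Frobenius norm at most $15\alpha^2/(2\kappa)\le\alpha$. Brouwer's theorem gives a solution in this ball. It satisfies $K_0+X\succ0$, so it is the required solution.
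\end{proof}

\subsection{Encoder and decoder learning rules}

We first define a target for each vector of \textit{scores} $\ell\in[0,1]^{n-1}$, with one score per attractor. Put $\ell_0:=\ell_1$ and $\ell_n:=\ell_{n-1}$. For hubs $k$ and relays $j$, define
\[
\ell^-_k:=\ell_{k-1},\qquad v_j:=\sum_{k<j,\ k\text{ odd}}(\ell_k-\ell_{k-1}),\qquad \tau:=\Gamma v .
\]
Then $|v_j|\le n/2$ and
\begin{equation}\label{eq:tau}
\tau_k=\ell_k-\ell_{k-1}\ \ (k>1),\qquad |\tau_1|\le\mu/N\le\mu/8 .
\end{equation}
The target is $x^{\tar}=W^{-1}(y^{\tar}-\theta)$, where
\begin{subequations}\label{eq:target}
\begin{gather}
y^{\tar}_o:=\tau+q/\kappa,\qquad y^{\tar}_e:=\Lambda(v-n\one),\\
q:=\tau-c\one+\gamma(\ell^-+n\one).
\end{gather}
\end{subequations}
This is affine in $\ell$, so $x^{\tar}=\Phi\ell+b_0$ for a matrix $\Phi$ and a vector $b_0$ that do not depend on the patterns.

An unused attractor has score $0$. A stored pattern has score
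\begin{equation}\label{eq:score}
\ell_m(P):=\tfrac1{10}\big(2P_m^\top P-\|P_m\|^2+6\big).
\end{equation}
Storing a pattern thus adds one outer product to the encoder, as in Algorithm~\ref{alg}. Unlike the rule of~\cite{heli}, this update is not confined to two neurons. The decoder gains one row per pattern and satisfies $W_D^\top x^{*,m}=P_m$; see~\cite{berloff} for linear decoding from general attractors.

\begin{algorithm}[ht]
\caption{Learning and inference}\label{alg}
\begin{algorithmic}
\State \textbf{Initialize:} $W_E=0$, $W_D=0$, $b=b_0$, and $Q,R$ from~\eqref{eq:QR}
\State \textbf{Learning:} when the $m$-th pattern $P_m$ arrives,
\State \quad add $\frac15\Phi\ee_mP_m^\top$ to $W_E^\top$
\State \quad add $\frac1{10}(6-\|P_m\|^2)\Phi\ee_m$ to $b$
\State \quad set $W_D^\top\ee_{m+1}=P_m/a-W_D^\top\ee_m$
\State \textbf{Inference:} when an input $P$ arrives,
\State \quad set $x^{\tar}=W_E^\top P+b$ and obtain $K$ from~\eqref{eq:lqr}
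\State \quad run~\eqref{eq:closed} and output $\hat P=W_D^\top x$
\end{algorithmic}
\end{algorithm}

\textbf{Remark:} With fixed $Q$ and $R$, nearest-pattern retrieval requires the bias. Without it, the input $0$ produces the same latent trajectory for every set of patterns, although the pattern nearest to $0$ can have any index.

\section{Region of attraction analysis}\label{sec:roa}

We work backward in time. We first find invariant sets on which the final attractor is known, then a larger family of states that flow into them. Finally, we show that the controller releases the network in this family.

\subsection{Forward-invariant sets for all CSTLNs}

The invariant polyhedra of~\cite[Thm.~2, Prop.~2]{heli} require $\epsilon\ge1/2$. The sets below have no such restriction. We divide them by a hyperplane as in~\cite[Thm.~3]{heli}. For a neuron $k$, let
\[
s:=\sum_{|j-k|=1}[y_j]_+,\quad u:=\gamma y_k+(1-\epsilon)s-c,\quad w:=y_k-s .
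\]

\begin{theorem}[Local forward-invariant set]\label{thm:inv}
For every CSTLN and $k=1,\dots,n$, the set
\[
\mathcal R_k:=\{x : u>0,\ w>0,\ y_j<0\text{ for }|j-k|\ge2\}
\]
is forward invariant under~\eqref{eq:tln}. For $1<k<n$, a trajectory starting in $\mathcal R_k$ converges to $x^{*,k}$ if $y_{k+1}>y_{k-1}$, and to $x^{*,k-1}$ if $y_{k+1}<y_{k-1}$. Trajectories in $\mathcal R_1$ converge to $x^{*,1}$, and those in $\mathcal R_n$ converge to $x^{*,n-1}$.
\end{theorem}
\begin{proof}
In $\mathcal R_k$, we have $y_k>0$ and
\[
\dot y_k=c-y_k-(1-\epsilon)s=\delta y_k-u\ge-u .
\]
Let $\nu$ be the number of neighbors $j$ of $k$ with $y_j>0$. By~\eqref{eq:y}, $\dot s$ equals $0$, $c-(1-\epsilon)y_k-s$, or $2c-2(1-\epsilon)y_k-(2+\delta)s$ for $\nu=0,1,2$, respectively. Hence
\[
\dot w=\begin{cases}c-w,&\nu=0,\\-\epsilon w,&\nu=1,\\u-(\delta+2\epsilon)w,&\nu=2.\end{cases}
\]
If $\nu=0$, then $\dot u=\gamma\dot y_k$. Otherwise $\dot w\le u$ and $\dot u=(\gamma+1-\epsilon)\dot y_k-(1-\epsilon)\dot w$. In all cases,
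\[
\dot u\ge-(3+\delta)u,\qquad \dot w\ge-(3+\delta)w .
\]
For $|j-k|\ge2$, we have $\dot y_j\le-y_j-u\le-y_j$. So none of the strict inequalities defining $\mathcal R_k$ can fail in finite time.

Next, let $\bar y$ be a limit point, which is an equilibrium by Lemma~\ref{lem:limit}. It satisfies the defining inequalities weakly, so $\bar y_k>0$ and $\bar y_j\le0$ for $|j-k|\ge2$. Some neighbor of $k$ is positive at $\bar y$. Otherwise $\bar y_k=c$, and each neighbor would equal $\epsilon c>0$. For $k=1$ or $k=n$, this determines the support of $[\bar y]_+$.

For $1<k<n$, assume by symmetry that $\phi:=y_{k+1}-y_{k-1}$ starts positive. It stays positive, since
\[
\dot\phi=-\phi+\gamma([y_{k+1}]_+-[y_{k-1}]_+).
\]
Hence $\bar y_{k+1}>0$ at every limit point. By compactness, there is $\beta>0$ with $y_{k+1}\ge\beta$ at all large times. At such times, $\dot\phi=\delta\phi$ whenever $\phi\le\beta$, so $\liminf\phi\ge\beta$. A limit point with $\bar y_{k-1}>0$ would have $\dot\phi=\delta\phi\ne0$. Therefore, the support of $[\bar y]_+$ is $\{k,k+1\}$.

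An equilibrium with support $\{m,m+1\}$ has $[\bar y]_+=x^{*,m}$. Thus $[y]_+$ converges to the stated attractor, and by~\eqref{eq:tln} so does $x$.
\end{proof}

\subsection{Selection in two stages}

Strongly inhibited relays stay silent while the hubs compete. They also retain enough of their initial values to decide which neighbor joins the winner. The first stage is the classical winner-take-all mechanism~\cite{lippmann,xie}.

\begin{lemma}\label{lem:race}
Let $0<g\le c$ and $L:=4c\gamma^2\delta^{-1}(c/g)^{1/\delta}$. Suppose that a trajectory of~\eqref{eq:tln} starts with
\begin{enumerate}
\item a hub $k$ such that $[y_j]_++g\le y_k\le c$ for all other hubs $j$;
\item $y_j\le-L$ for all relays $j$;
\item $|y_{k+1}-y_{k-1}|\ge L$, if $1<k<n$.
\end{enumerate}
Then it reaches a point of $\mathcal R_k$. If $1<k<n$, then $y_{k+1}-y_{k-1}$ has its initial sign at that point.
\end{lemma}
\begin{proof}
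Let $t_1:=\delta^{-1}\log(c/g)+\log2$ and $t_2:=t_1+\log(2\gamma/\delta)$, so that $Le^{-t_2}=\gamma c$. Since $\dot y_j\le c-y_j$, relays are negative and hubs are at most $c$ on $[0,t_2]$. On this interval, each hub satisfies
\[
\dot y_j=-y_j+\gamma[y_j]_++c-\gamma\one^\top[y_o]_+ .
\]
All hubs solve one scalar equation with a common input, so their order is preserved.

Let $j$ be the second largest hub and $p:=y_k-[y_j]_+$. While $p>0$, we have $\dot p=\delta p$ if $y_j>0$, and $\dot p=c-p$ otherwise. Thus $\dot p\ge\min\{\delta p,c-p\}$ with $p(0)\ge g$. By comparison, $p\ge c/\gamma$ at time $\delta^{-1}\log(c/g)$, and $\gamma p\ge c+c\delta/2$ on $[t_1,t_2]$. There, every hub $i\ne k$ satisfies $\dot y_i\le-y_i-c\delta/2$, so
\[
y_i(t_2)\le-\frac{c\delta}{2}+\Big(c+\frac{c\delta}{2}\Big)\frac{\delta}{2\gamma}<0 .
\]
At time $t_2$, all neurons other than $k$ are negative and $\gamma y_k>c$. Hence $x(t_2)\in\mathcal R_k$.

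Finally, on $[0,t_2]$, the difference $\phi:=y_{k+1}-y_{k-1}$ obeys
\[
\dot\phi=-\phi+(\epsilon+\delta)([y_{k+2}]_+-[y_{k-2}]_+),
\]
where a missing neuron contributes zero. So $|\phi(t_2)-e^{-t_2}\phi(0)|<\gamma c\le e^{-t_2}|\phi(0)|$.
\end{proof}

\textbf{Remark:} For invertible $W$, Lemma~\ref{lem:race} already selects the largest of $\lceil n/2\rceil$ scores, with margin $\mu$, under ideal tracking. Set each hub to $c$ times one score, take $g=c\mu$, and set relay $j$ to $-L(n+1-j)$. We use the controller to obtain the other half of the attractors.

\subsection{Robustness of the closed-loop system}

\begin{theorem}[Selection among all attractors]\label{thm:select}
There is a constant $C_0=C_0(\epsilon,\delta,c)$ with the following property. Let $n\ge4$, let $W$ be invertible, and let $\mu\in(0,1/10]$, $H\ge1$, and $\|x(0)\|_\infty\le c$. Suppose that $\ell\in[0,1]^{n-1}$ satisfies $\ell_m\ge\ell_j+\mu$ for all $j\in\{1,\dots,n-1\}\setminus\{m\}$. Then the solution of~\eqref{eq:closed}, with weights~\eqref{eq:QR} and target~\eqref{eq:target}, converges to $x^{*,m}$.
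\end{theorem}
\begin{proof}
(1) \textit{The gain.} Let $z:=ZWx=Z(y-\theta)$. Substituting $S=(ZW)^\top\tilde S\,ZW$ turns~\eqref{eq:lqr} into~\eqref{eq:ric}, with
\[
\tilde A=-I+ZWDZ^{-1},\qquad
Z^{-1}=\begin{bmatrix}\Omega^{-1}&-\frac\kappa\Lambda\Gamma\\0&I\end{bmatrix}.
\]
Moreover, $K=(ZW)^{-1}\tilde S\,ZW$. For $t\le H$, we therefore have
\[
\dot z=F(z):=-z+ZW[Z^{-1}z+\theta]_+-\tilde S(z-z^{\tar}).
\]
Here $\|Z\|$ and $\|W\|_F$ are $O(N)$, and $\|Z^{-1}\|=O(1)$. So some $\alpha=O(N^2)$ bounds $\|\tilde A\|_F$, $\|ZW\|$, and the Lipschitz constant of the middle term of $F$. For large $C_0$, we have $\kappa\ge8\alpha$, and Lemma~\ref{lem:riccati} gives $\tilde S=K_0+X$ with $\|X\|\le3\alpha$.

The relay targets are negative, so $D=\operatorname{diag}(D_o,0)$. Since $\kappa/\Lambda\le1/\kappa$,
\[
\tilde A_{oo}=-I+\gamma\Omega(I-J)D_o\Omega^{-1}+O(N^2/\kappa).
\]
By Lemma~\ref{lem:riccati}, $X_{oo}=\frac12(\tilde A_{oo}+\tilde A_{oo}^\top)+O(N^4/\kappa)$. By~\eqref{eq:tau}, $\|\Omega\tau\|\le N$. By~\eqref{eq:gamma}, $J\Omega^2\tau=0$, so $\Omega^{-1}D_o(I-J)\Omega^2\tau=\Omega D_o\tau$. It follows that
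\begin{subequations}\label{eq:key}
\begin{gather}
X_{oo}\Omega\tau=\Omega(f-c\one)+O(N^5/\kappa),\\
f:=c\one-\tau+\gamma D_o\tau-\tfrac\gamma2JD_o\tau .
\end{gather}
\end{subequations}

(2) \textit{An approximate equilibrium.} Define $\hat z:=z^{\tar}+\xi$, where
\[
\xi_o:=\Omega(-\tau+f/\kappa),\qquad
\xi_e:=-\Lambda^{-2}\big(z^{\tar}_e+X_{eo}\xi_o\big).
\]
Both $f$ and $q$ are $O(N^2)$, and $z_e^{\tar}=O(\Lambda N^2)$. Hence $\xi_o=O(N)$ and $\xi_e=O(N^2/\kappa^2)$. Since $\Gamma\one=0$ and $\Gamma v=\tau$, the target~\eqref{eq:target} gives $z^{\tar}_o=\Omega(\kappa\tau+\tau-c\one+q/\kappa)$. Therefore,
\[
\hat z_o=\Omega\big(\kappa\tau-c\one+(q+f)/\kappa\big).
\]
The corresponding vector $\hat y:=y^{\tar}+Z^{-1}\xi$ satisfies
\begin{equation}\label{eq:yhat}
\hat y_o=\frac{q+f}{\kappa}-\frac\kappa\Lambda\Gamma\xi_e,\qquad
\hat y_e=\Lambda(v-n\one)+\xi_e .
\end{equation}
For large $C_0$, the entries of $\hat y_e$ are negative. So $[\hat y]_+=O(N^2/\kappa)$ and $ZW[\hat y]_+=O(N^4/\kappa)$. Using~\eqref{eq:key},
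\begin{align*}
F(\hat z)_o&=-\hat z_o-\kappa\xi_o-X_{oo}\xi_o-X_{oe}\xi_e+O(N^4/\kappa)\\
&=\Omega(c\one-f)+X_{oo}\Omega\tau+O(N^5/\kappa)\\
&=O(N^5/\kappa).
\end{align*}
By the choice of $\xi_e$,
\[
F(\hat z)_e=-(I+X_{ee})\xi_e+O(N^4/\kappa)=O(N^4/\kappa).
\]

(3) \textit{Contraction.} We have $\tilde S\succeq(\kappa-3\alpha)I$ and $\kappa\ge8\alpha$. Hence
\[
(z-\hat z)^\top\big(F(z)-F(\hat z)\big)\le-\tfrac\kappa2\|z-\hat z\|^2
\]
for all $z$. Since $H\ge1$, this yields
\[
\|z(H)-\hat z\|\le e^{-\kappa/2}\|z(0)-\hat z\|+2\|F(\hat z)\|/\kappa .
\]
Here $z(0)-\hat z=O(\Lambda N^2)$ and $e^{-\kappa/2}\Lambda=O(\kappa^{-2})$. Therefore,
\begin{equation}\label{eq:close}
y(H)=\hat y+O(N^5/\kappa^2).
\end{equation}

(4) \textit{The state at release.} By~\eqref{eq:target} and~\eqref{eq:key},
\[
q+f=\gamma(\ell^-+D_o\tau+\beta\one),\qquad \beta:=n-\tfrac12\one^\top D_o\tau,
\]
and $n/2\le\beta\le2n$. For a hub $k$, the entry $D_{kk}=\mathbf I[\tau_k+q_k/\kappa>0]$ differs from $\mathbf I[\tau_k>0]$ only if $|\tau_k|\le|q_k|/\kappa$. Thus $D_{kk}\tau_k=[\tau_k]_++O(N^2/\kappa)$. By~\eqref{eq:tau}, $\ell_{k-1}+[\tau_k]_+$ is within $\mu/8$ of $\max\{\ell_{k-1},\ell_k\}$. Also, $N^5/\kappa\le\mu/C_0$. For large $C_0$, equations~\eqref{eq:yhat} and~\eqref{eq:close} now give
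\begin{subequations}
\begin{align}
\big|\tfrac\kappa\gamma\,y_k(H)-\beta-\max\{\ell_{k-1},\ell_k\}\big|&\le\mu/4,\label{eq:hub}\\
|y_j(H)-\Lambda(v_j-n)|&\le1,\label{eq:relay}
\end{align}
\end{subequations}
for every hub $k$ and every relay $j$.

(5) \textit{Convergence.} Let $k$ be the odd element of $\{m,m+1\}$. It is the only hub whose maximum in~\eqref{eq:hub} involves $\ell_m$. So all hubs are positive, and hub $k$ leads the others by at least $g:=\gamma\mu/(2\kappa)$. For large $C_0$, we also have $g\le y_k(H)\le c$.

The constant of Lemma~\ref{lem:race} is $L=O((\kappa/\mu)^{1/\delta})=O(\Lambda/\kappa^2)$, while $\Lambda\mu\ge\Lambda/\kappa$. Hence $L\le\Lambda\mu-2$ for large $C_0$. By~\eqref{eq:relay}, every relay is at most $1-\Lambda n/2\le-L$. If $1<k<n$, then $y_{k+1}(H)-y_{k-1}(H)$ is within $2$ of $\Lambda(\ell_k-\ell_{k-1})$. It is therefore at least $L$ when $m=k$, and at most $-L$ when $m=k-1$. Lemma~\ref{lem:race} and Theorem~\ref{thm:inv} give $x(t)\to x^{*,m}$.
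\end{proof}

We can now state the guarantee for the memory system.

\begin{theorem}[Nearest-pattern retrieval]\label{thm:main}
Let $n\ge4$, let $W$ be invertible, and let $\mu\in(0,1/10]$ and $H\ge1$. Suppose that Algorithm~\ref{alg} has stored distinct patterns $P_1,\dots,P_M$ of norm at most $1$, with $2\le M\le n-1$. If an input $P$ satisfies $\|P\|\le2$ and
\begin{equation}\label{eq:margin}
\|P-P_j\|^2\ge\|P-P_m\|^2+10\mu\quad\text{for all }j\ne m,
\end{equation}
then the output converges to $P_m$ from every state with $\|x(0)\|_\infty\le c$. In particular, the system corrects radius~\eqref{eq:radius} at each $P_m$.
\end{theorem}
\begin{proof}
The scores~\eqref{eq:score} lie in $[1/10,9/10]$, so they exceed the scores of unused attractors by at least $\mu$. For stored patterns, $10(\ell_m-\ell_j)=\|P-P_j\|^2-\|P-P_m\|^2$. Theorem~\ref{thm:select} gives $x(t)\to x^{*,m}$, and so $\hat P\to P_m$.

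Now let $P=P_m+\eta$, with $\|\eta\|$ at most~\eqref{eq:radius}. Since $\Delta_m\le2$, we have $\|P\|\le2$. Writing $d_j:=\|P_j-P_m\|\ge\Delta_m$,
\[
\|P-P_j\|^2-\|\eta\|^2\ge d_j(d_j-2\|\eta\|)\ge10\mu . \qedhere
\]
\end{proof}

\textbf{Remark:} Fix $\epsilon,\delta,c$. By~\eqref{eq:scales}, \eqref{eq:QR}, and~\eqref{eq:target}, the norms of $W_E$, $b$, $Q^{\pm1}$, and $R^{\pm1}$ are bounded by a polynomial in $n$, $1/\mu$, and $\|W^{-1}\|$. Its degree is large, and the design relies on precise cancellation. It identifies the limit of the architecture and is not intended as a practical tuning.

\section{Limits on robustness}\label{sec:limits}

In this section, we first show that Theorem~\ref{thm:main} leaves almost no room for improvement. We then compare it with the approach of~\cite{heli}.

\subsection{Arbitrary latent dynamics}

The following bound uses an averaging argument in the style of Welch~\cite{welch}.

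\begin{proposition}\label{prop:dim}
Consider any system with an affine encoder into $\mathbb R^n$ whose output, from a given initial state, depends on the input only through $x^{\tar}$. If it corrects radius $r$ at all $M\ge2$ patterns, then $r<\Delta/2$. If all pairwise distances equal $\Delta$, then also
\[
r<\frac\Delta2\sqrt{\frac{n}{M-1}} .
\]
\end{proposition}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the range of $W_E$, which has rank at most $n$. For $\eta:=\frac12\Pi(P_j-P_i)$, the inputs $P_i+\eta$ and $P_j-\eta$ have the same target. Hence $2r<\|\Pi(P_i-P_j)\|$ for all $i\ne j$, which gives the first claim. Equidistant patterns form a regular simplex. So the average of $(P_i-P_j)(P_i-P_j)^\top$ over pairs is $\Delta^2/(M-1)$ times an orthogonal projection. The average of $\|\Pi(P_i-P_j)\|^2$ is therefore at most $\Delta^2n/(M-1)$.
\end{proof}

For equidistant patterns, radii arbitrarily close to $\Delta/2$ thus require $M\le n+1$. Theorem~\ref{thm:main} attains them with $M=n-1$.

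\subsection{Encoders that send patterns to attractors}

The learning rule of~\cite{heli} aims to map each $P_m$ exactly to $x^{*,m}$, and the SDP certificate~\cite[Thm.~1]{heli} presupposes this. This requirement limits the true robustness, however it is certified.

\begin{proposition}\label{prop:interp}
Let $n\ge5$ and $\lambda:=2+1/(\epsilon+\delta)$. Suppose that an affine encoder maps $P_m$ to $x^{*,m}$ for $m=1,\dots,4$. Under ideal tracking, the input
\[
P_4+\lambda(P_1-P_2+P_3-P_4)
\]
leads to the attractor $x^{*,1}$.
\end{proposition}
\begin{proof}
The target is $a(\lambda\ee_1+\ee_4+(1-\lambda)\ee_5)$. At this point,
\begin{gather*}
y_1=a(\gamma\lambda-\epsilon-2\delta)>c,\\
y_2=a((\epsilon+\delta)\lambda-\epsilon-2\delta)<y_1,\qquad y_3=-a\delta,\\
y_4=a(1-(\epsilon+\delta)\lambda)<0,\qquad y_5=a(1-\gamma\lambda)<0,
\end{gather*}
and $y_j\le-a(\epsilon+2\delta)$ for $j\ge6$. So the target lies in $\mathcal R_1$, and Theorem~\ref{thm:inv} applies.
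\end{proof}

For example, let $0<\sigma\le1/\sqrt2$ and take
\[
P_{1},P_{3}=\pm\sqrt{1-\sigma^2}\,\ee_1+\sigma\ee_3,
\]
\[
P_{2},P_{4}=\pm\sqrt{1-\sigma^2}\,\ee_2+\sigma\ee_4 .
\]
These are linearly independent unit vectors with $\Delta=\sqrt2$. Every encoder in Proposition~\ref{prop:interp} fails on noise of norm $2\sqrt2\lambda\sigma$, which tends to zero with $\sigma$. For invertible $W$, Algorithm~\ref{alg} corrects radius $(1-5\mu)/\sqrt2$ for every $\sigma$.

\subsection{The LP certificate}

The LP of~\cite[Thm.~4]{heli} can be applied to any affine encoder. When it certifies radius $r$ at $P_m$, the ball of that radius is mapped into an invariant polyhedron of~\cite[Thm.~2]{heli} with index $i(m)\in\{m,m+1\}$. On that polyhedron,
\begin{equation}\label{eq:poly}
y_{i(m)}>0,\qquad y_j\le0\quad\text{for }|j-i(m)|\ge2 .
\end{equation}

\begin{proposition}\label{prop:lp}
For any affine encoder, if the LP certifies radius $r$ at every pattern, then each $P_m$ is at distance more than $2r$ from the convex hull of $\{P_j:|j-m|\ge3\}$.
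\end{proposition}
\begin{proof}
If $|j-m|\ge3$, then $|i(j)-i(m)|\ge2$. By~\eqref{eq:poly}, the affine function $P\mapsto y^{\tar}_{i(m)}$ is positive on the ball around $P_m$ and nonpositive on the balls around all such $P_j$. So the first ball is disjoint from the convex hull of the others.
\end{proof}

For example, place $M\ge7$ patterns in order on the unit circle, with angular step $\vartheta\le2\pi/M$. The midpoint of $P_1$ and $P_7$ is at distance $1-\cos3\vartheta$ from $P_4$. So the LP cannot certify a common radius above $9\vartheta^2/4$ with any affine encoder. For invertible $W$, Algorithm~\ref{alg} approaches $\sin(\vartheta/2)$ as $\mu\to0$. The ratio is unbounded as $\vartheta\to0$. For a regular polygon with $n-1$ vertices, it grows at least linearly in $n$.

\section{Conclusion}

In this work, we showed that a CSTLN memory with invertible connectivity, an affine encoder, and a rectangular LQR pulse can use all $n-1$ attractors and correct noise up to any radius below half the minimum pattern distance. For equidistant patterns, other latent dynamics behind an affine encoder could add at most two patterns at this level of robustness. We have not determined whether the same guarantee is possible with a slowly decaying pulse. It is also open whether ideal tracking permits nearest-pattern retrieval of more than $\lceil n/2\rceil$ arbitrary patterns.

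\end{document}
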